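# Sharp Finite Sample Behavior of Binary Class Probability Estimation for Strictly Proper Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately empirical risk minimization (ERM) recovers class probabilities when it is run with an arbitrary strictly proper loss. Earlier results convert an excess risk bound, which has to be supplied separately, into a bound on the estimation error. We bound the error directly and prove a matching lower bound. For well-specified classes of a given cardinality, or of a given pseudo-dimension, this identifies the worst-case error as a function of the loss, the sample size, the size of the class and the confidence level. All constants are universal, and the loss need not be convex, smooth or bounded. As a consequence, ERM attains the rate $n^{-1/2}$ uniformly over finite classes of a given size if and only if the curvature of the loss lies, up to constant factors, between that of the squared loss and that of the logistic loss.

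## 1 Introduction

A classifier trained with a surrogate loss often also serves as an estimate of the class probability $\eta(x)=P(Y=1\mid X=x)$. Every strictly proper loss justifies this use at the population level. Such losses can nevertheless behave very differently on a finite sample, and one would like to know by how much.

The main theorem of Mey and Loog (2019, Theorem 2) gives a first answer. Suppose that the model contains $\eta$, that the conditional risk is strictly convex in the predicted probability, and that an excess risk bound $B^{\mathcal F}(n,\gamma)$ is available. Then with probability $1-\gamma$ the estimate $\hat\eta_n$ satisfies
$$P\big(|\eta(X)-\hat\eta_n(X)|>\epsilon\big)\le \frac{B^{\mathcal F}(n,\gamma)}{\delta(\epsilon)},\tag{1}$$
where $\delta$ measures how flat the loss can be. The denominator is by now well understood (Bao, 2023; Bao and Takatsu, 2025). This leaves open what the numerator should be for a given loss, and whether ERM is ever as bad as the bound suggests.

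We answer both questions. Theorem 1 proves a bound of the form (1) that assumes neither convexity nor an excess risk bound. Its numerator $B$ is an explicit expression in the loss, and its denominator is the largest possible $\delta$. Theorem 2 shows that $\min\{1,B/\delta(\epsilon)\}$ is attained up to a universal constant, for each individual loss and each $\epsilon\le 1/2$. From these we obtain the worst-case $L_1$- and $L_2$-rates and, in Theorem 3, a characterization of the losses with rate $n^{-1/2}$.

The mechanism is the following. A hypothesis can lower its empirical risk by fitting label noise where the loss is most curved. It can then afford a systematic error where the loss is flattest. The numerator measures the first effect and the denominator the second.

Sections 2 and 3 contain related work and notation. Section 4 proves point-wise inequalities, and Section 5 evaluates our quantities for common losses. Section 6 contains the main results, which we discuss in Section 7.

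## 2 Related Work

Inequalities between the excess risk and the error of a probability estimate are studied by Steinwart (2007), Reid and Williamson (2009) and Agarwal (2014), who introduced strongly proper losses. Bao (2023) expresses such inequalities through the modulus of convexity of the negative Bayes risk. Bao and Takatsu (2025) show that they are non-vacuous exactly for strictly proper losses. They also show, for a broad family of losses, that the square-root order achieved by strongly proper losses cannot be improved. Our Lemma 1 is an elementary statement of this type. These works measure the error in terms of the excess risk, whereas we measure it in terms of the sample size. The conclusions differ: strong properness alone does not give the best rate.

Fast rates for ERM are known under Bernstein and central conditions (Massart and Nédélec, 2006; van Erven et al., 2015; Grünwald and Mehta, 2020). We take from this literature, and from the Hellinger bounds of Zhang (2006), the use of exponential moments of the excess loss. In particular, we claim no novelty for the familiar rates of the squared and the logistic loss. What we add is an exponential moment inequality that every strictly proper loss satisfies at every resolution, and a way of combining the resolutions that loses only a constant. Lecué (2007) proves lower bounds for the excess risk of ERM in aggregation, while ours concern the probability estimate in well-specified models. Telgarsky et al. (2015) prove convergence of probability estimates for linear classes.

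Our main quantity $\kappa$ is a finite-resolution version of the inverse mixability constant, which van Erven et al. (2012) identify as curvature relative to the logistic loss. Measuring smoothness on the scale of binomial fluctuations is classical in approximation theory (Ditzian and Totik, 1987). The work closest in spirit is that of Frongillo et al. (2026). They characterize the minimax regret of online forecasting for every proper loss, up to a logarithmic factor in the binary case, by the Bernstein approximation error of the Bayes risk. A sum over scales resembling the integral in (7) appears in one of their upper bounds. Their setting has no features or hypothesis class, and their target is regret rather than estimation error.

## 3 Preliminaries

We observe an i.i.d. sample $(X_i,Y_i)_{i\le n}$ from a distribution $P$ on $\mathcal X\times\{0,1\}$. We write $Pf$ and $P_nf$ for the true and the empirical mean of a function $f$. The letters $c,C$ denote positive universal constants whose values may change. They never depend on the loss.

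### 3.1 Proper Scoring Rules

Let $l:\{0,1\}\times[0,1]\to[0,\infty]$ be a loss. Its conditional risk is $L(\eta,q)=\mathbb E_{Y\sim\eta}\,l(Y,q)$, and we put $\Delta L(\eta,q)=L(\eta,q)-L(\eta,\eta)$. Throughout, $l$ is *strictly proper*, meaning that $\Delta L(\eta,q)>0$ for $q\ne\eta$.

Every real-valued strictly proper loss is allowed. To include losses such as the logistic one, we also allow $l(1,0)$ or $l(0,1)$ to be infinite. In that case we require both partial losses to be continuous at that endpoint, as maps into $[0,\infty]$.

We use the classical integral representation (Savage, 1971; Schervish, 1989). Let $\Lambda(t)=l(0,t)-l(1,t)$. For $p<q$ with finite losses, strict properness at $p$ and at $q$ gives
$$p\,(\Lambda(q)-\Lambda(p))<l(0,q)-l(0,p)<q\,(\Lambda(q)-\Lambda(p)).$$
Hence $\Lambda$ is strictly increasing, and summing over partitions gives
$$l(y,q)-l(y,p)=\int_p^q(t-y)\,d\Lambda(t),\qquad \Delta L(\eta,q)=\int_\eta^q(t-\eta)\,d\Lambda(t).\tag{2}$$
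These are Riemann–Stieltjes integrals, improper at an endpoint with infinite loss. They are additive over adjacent intervals even if $\Lambda$ jumps. If $\Lambda$ is locally absolutely continuous on $(0,1)$, we call $w=\Lambda'$ the *weight* of the loss.

By *reflection* we mean the symmetry $(y,t)\mapsto(1-y,1-t)$, applied also to the loss.

### 3.2 Hypothesis Classes

Let $\mathcal Q$ be a class of functions $q:\mathcal X\to[0,1]$, and let $R_n(q)=P_n\,l(Y,q(X))$. We assume that $\mathcal Q$ is countable or satisfies the usual measurability conditions of empirical process theory. For an integer $d\ge1$ we consider two cases.

- **(F)** $\mathcal Q$ has at most $2^d$ elements.
- **(V)** $\mathcal Q$ has pseudo-dimension at most $d$.

The pseudo-dimension is the largest number of pairs $(x_i,t_i)$ on which $(\mathbb 1\{q(x_i)>t_i\})_i$ takes all binary patterns. It does not increase if we apply a monotone map to the function values, even if the map and its direction depend on $(x,y)$.

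**Assumption A.** The class $\mathcal Q$ contains $\eta$, and the estimator $\hat\eta_n\in\mathcal Q$ satisfies $R_n(\hat\eta_n)\le R_n(\eta)$.

If $\eta\in\mathcal Q$, every empirical risk minimizer satisfies this assumption.

### 3.3 Link Functions

Mey and Loog (2019) minimize a loss $\ell(y,v)$ over a class $\mathcal F$ of scores and set $\hat\eta_n=\psi^{-1}\circ f_n$. Here $\psi$ is a link function, and $\psi^{-1}(v)$ is the unique probability for which the score $v$ is optimal. This fits our setting with $l(y,q)=\ell(y,\psi(q))$ and $\mathcal Q=\psi^{-1}\circ\mathcal F$.

The reduction is immediate if $\psi$ is bijective. It also holds whenever $l$ is continuous. Indeed, the line $\eta\mapsto\mathbb E_{Y\sim\eta}\ell(Y,v)$ supports the differentiable Bayes risk at $\psi^{-1}(v)$. So $\ell(y,v)\ge l(y,\psi^{-1}(v))$, with equality if $y$ has positive probability under $\psi^{-1}(v)$. If $\eta\in\mathcal Q$, it follows that $R_n(\hat\eta_n)\le R_n(\eta)$ almost surely. This covers the squared hinge loss.

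## 4 Behavior of Strictly Proper Losses

We measure distances between probabilities by $\rho(p,q)=|\theta(p)-\theta(q)|$, where $\theta(p)=\arcsin\sqrt p$. Let $p<q$ and $r=\rho(p,q)$. The identity $q-p=\sin r\,\sin(\theta(p)+\theta(q))$ and the concavity of the sine give
$$\sqrt q-\sqrt p\le r,\qquad \frac qp\le\frac{\theta(q)^2}{\theta(p)^2},\qquad q-p\le2r\sqrt{q(1-p)},\tag{3}$$
$$q-p\ge\frac4{\pi^2}\,r\max\{r,\sqrt{t(1-t)}\}\quad\text{for all }t\in[p,q].\tag{4}$$

**Definition 1.** Let $\nu[p,q]=\int_p^qt(1-t)\,d\Lambda(t)$. For $\epsilon\in(0,\frac12]$ and $s\in(0,1]$ define
$$\delta(\epsilon)=\inf_{|\eta-q|\ge\epsilon}\Delta L(\eta,q),\qquad \kappa(s)=\sup\left\{\frac{\nu[p,q]}{q-p}:\ p<q,\ \rho(p,q)^2\ge s\right\}.$$

If the loss has a weight, $\kappa(s)$ is the largest average of $t(1-t)w(t)$ over an interval whose endpoints can be told apart with about $1/s$ labels. Since $l\ge0$, we have $\nu[0,1]<\infty$. So $\kappa$ is finite, positive and non-increasing. As $\theta(v)^2\ge v$, we have for $v\le\frac12$
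$$\nu[0,v]\le v\kappa(v),\qquad \int_0^vt\,d\Lambda(t)\le2v\kappa(v).\tag{5}$$

The excess risk of ERM can be infinite, as we will see in Section 5. We therefore work with the truncation
$$M(\eta,q)=\min\{\Delta L(\eta,q),\ \kappa(1)\,|\eta-q|\}.$$
Our first lemma shows that it still controls the estimation error.

**Lemma 1.** We have $0<\delta(\epsilon)\le32\kappa(1)\epsilon^2$. If $|\eta-q|\ge\epsilon$, then
$$M(\eta,q)\ge\frac{\delta(\epsilon)}{32\epsilon^2}\,|\eta-q|^2.$$

*Proof.* By reflection assume $q\ge\eta+\epsilon$. By (2), $\Delta L(\eta,q)$ is at least $\epsilon/2$ times the increment of $\Lambda$ over an interval of length $\epsilon/2$. Such an interval contains a cell of a fixed finite grid, so $\delta(\epsilon)>0$.

Let $k=\lfloor(q-\eta)/\epsilon\rfloor$ and $t_j=\eta+j\epsilon$. On $[t_j,t_{j+1}]$ we have $t-\eta\ge(j+1)(t-t_j)$. Therefore
$$\Delta L(\eta,q)\ge\frac{k(k+1)}2\,\delta(\epsilon)\ge\frac{(q-\eta)^2}{4\epsilon^2}\,\delta(\epsilon).$$
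Applying this to $\Delta L(0,\frac12)\le2\nu[0,1]\le2\kappa(1)$ gives the upper bound on $\delta$. The two inequalities together give the bound on $M$. ∎

The next lemma is the key point-wise estimate. At $\rho$-distance more than $a$ from the truth, the loss satisfies an exponential moment inequality whose constant depends only on $\kappa(a^2)$.

**Lemma 2.** Let $a\in(0,1]$ and $\lambda=1/(180\kappa(a^2))$. Let $\eta<u<q$ with $\rho(\eta,u)=a$, and put $Z(y)=l(y,q)-l(y,u)$. Then $-\lambda Z\le1+\ln(\rho(\eta,q)/a)$, and
$$\mathbb E_{Y\sim\eta}\,e^{-\lambda Z}\le1-\tfrac1{20}\min\{\lambda\,\mathbb E_{Y\sim\eta}Z,\ 1-\eta\}.$$

*Proof.* For $t\in[u,q]$ let
$$A(t)=\lambda\int_u^t(1-v)\,d\Lambda(v),\qquad H(t)=\lambda\int_u^tv\,d\Lambda(v).$$
Then $\mathbb Ee^{-\lambda Z}=\eta e^{A(q)}+(1-\eta)e^{-H(q)}$.

Cut $[\eta,t]$ at points $\eta=t_0<t_1<\cdots$ into pieces of $\rho$-length between $a$ and $2a$. By (3) we have $u\le t_1\le4u$, and $t_{j+1}\le9t_j$ for $j\ge1$. So the piece $[t_j,t_{j+1}]$ contributes to $A(t)$ at most
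$$\frac{9\lambda\,\nu[t_j,t_{j+1}]}{t_{j+1}}\le\frac1{20}\Big(1-\frac{t_j}{t_{j+1}}\Big)\le\frac1{20}\min\Big\{1,\ln\frac{t_{j+1}}{t_j}\Big\}.$$
This gives $20A(q)\le1+\ln(q/u)\le1+2\ln(\rho(\eta,q)/a)$, which proves the first claim. It also gives
$$\eta e^{A(t)}\le\eta^{19/20}t^{1/20}\le\eta+\frac{t-\eta}{20}.$$

If $H(q)>\frac18$, then
$$\mathbb Ee^{-\lambda Z}-1\le(1-\eta)\big(\tfrac1{20}-1+e^{-1/8}\big)\le-\tfrac1{20}(1-\eta).$$

Now let $H(q)\le\frac18$. We claim that $(1-\eta)H(t)\le(t-\eta)/4$ on $[u,q]$. This is clear if $t-\eta\ge(1-\eta)/2$. Otherwise $1-t\ge(1-\eta)/2$, and
$$H(t)\le\frac{\lambda\,\nu[\eta,t]}{1-t}\le\frac{t-\eta}{90(1-\eta)}.$$
Summing the increments of $e^{A}$ and $e^{-H}$ over fine partitions of $[u,q]$ now yields
$$\eta\,(e^{A(q)}-1)\le\lambda\int_u^q\Big(\eta+\frac{t-\eta}{20}\Big)(1-t)\,d\Lambda(t),$$
$$(1-\eta)(1-e^{-H(q)})\ge\lambda\int_u^q\Big(1-\eta-\frac{t-\eta}4\Big)\,t\,d\Lambda(t).$$
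Subtracting, we get $\mathbb Ee^{-\lambda Z}-1\le-\frac34\lambda\int_u^q(t-\eta)\,d\Lambda=-\frac34\lambda\,\mathbb EZ$. ∎

Close to the truth we only get an approximate inequality, and we first have to move $\eta$ away from the boundary. Given $\eta$, we write $q_r$ for the point nearest to $q$ in the ball $\{t:\rho(\eta,t)\le r\}$.

**Lemma 3.** Let $h\in(0,\frac1{10}]$ and $\lambda=1/(180\kappa(h^2))$. Let $\tilde\eta$ be the point of $[\sin^2h,\cos^2h]$ nearest to $\eta$, and put $Z(y)=l(y,q_h)-l(y,\tilde\eta)$. Then $-\lambda Z\le1$, and
$$\mathbb E_{Y\sim\eta}\,e^{-\lambda Z}\le1+4h^2,\qquad \min\{\Delta L(\eta,q_h),\,\kappa(1)|\eta-q|\}\le16h^2\kappa(h^2).$$

*Proof.* Write $p=\tilde\eta$, so that $\rho(\eta,p)\le h$ and $|\eta-p|\le h^2$. For the first two claims assume by reflection that $q_h\ge p$. Define $p'$ by $\theta(p')=\min\{\theta(p)+2h,\pi/2\}$. Then $q_h\le p'\le9p$ and $h\le\rho(p,p')\le2h$. Hence
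$$A:=-\lambda Z(1)\le\frac{p'-p}{180\,p}\le1.$$
Properness gives $\lambda Z(0)\ge pA/(1-p)\ge0$. By (3) we have $(p'-p)^2\le144h^2p(1-p)$. Using $e^x\le1+x+x^2$ for $x\le1$, we obtain
$$\mathbb E_{Y\sim p}\,e^{-\lambda Z}\le1+\frac{pA^2}{1-p}\le1+h^2.$$
Replacing $p$ by $\eta$ in the expectation adds at most $eh^2$.

For the last claim assume $q>\eta$. If $\theta(\eta)\ge\pi/2-2h$, then $q-\eta\le4h^2$. Otherwise let $u>\eta$ satisfy $\rho(\eta,u)=h$. By (3) and its reflection, $1-\eta\le4(1-u)$ and
$$\Delta L(\eta,q_h)\le\frac{u-\eta}{u(1-u)}\,\nu[\eta,u]\le\kappa(h^2)\frac{(u-\eta)^2}{u(1-u)}\le16h^2\kappa(h^2).\qquad∎$$

For infinite classes we also need an envelope.

**Lemma 4.** Let $a$ and $\lambda$ be as in Lemma 2, let $a\le b\le\pi/2$, and let $[p,p']$ be the ball of $\rho$-radius $b$ around $\eta$. Then $F(y)=\min\{1,\lambda|l(y,p')-l(y,p)|\}$ satisfies $\mathbb E_{Y\sim\eta}F^2\le8b^2$.

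*Proof.* By reflection it suffices to show $\eta F(1)^2\le4b^2$. This is clear if $\theta(\eta)\le2b$. Otherwise (3) gives $p\ge\eta/4$, $p'\le9\eta/4$ and $p'-p\le6b\sqrt\eta$. Since $\rho(p,p')\ge a$, we get $F(1)\le(p'-p)/(180p)\le b/\sqrt\eta$. ∎

## 5 Analysis of Loss Functions

We can now define the quantity that replaces the excess risk bound in (1). For $\gamma\in(0,1)$ put
$$\Gamma=\ln\frac e\gamma,\qquad s_0=\frac\Gamma n,\qquad s=\frac{d+\Gamma}n.$$
Unless stated otherwise, we assume from now on that $s\le1/100$.

**Definition 2.** Let
$$\tau_1=s_0\sup_{\gamma/(2n)\le t\le s_0}\frac{l(1,t)-l(1,s_0)}{\ln(es_0/t)}.\tag{6}$$
Let $\tau_0$ be the same quantity for the reflected loss, and let $\tau=\tau_0+\tau_1$. Define
$$B=\begin{cases}s\kappa(s)+\tau&\text{in case (F)},\\[2mm] s\kappa(s)+\tau+\dfrac dn\displaystyle\int_s^1\frac{\kappa(v)}v\,dv&\text{in case (V)}.\end{cases}\tag{7}$$

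The term $\tau$ accounts for very unlikely labels. By (2) and (5),
$$t\,(l(1,t)-l(1,s))\le\nu[0,s]\le s\kappa(s)\quad\text{for }0<t\le s.\tag{8}$$
Hence $\tau\le(4\Gamma/\gamma)\,s\kappa(s)$, so $\tau$ matters only when $\gamma$ is small.

Table 1 lists the orders of $\delta$ and $\kappa$ for the Beta family $w(t)\propto(t(1-t))^{\alpha-1}$ of Buja et al. (2005). They follow by integrating $w$. For $\alpha<0$ the order of $\kappa(s)$ is attained on $[0,s]$, and for $\alpha>1$ the order of $\delta(\epsilon)$ is attained on $[0,\epsilon]$. The last two columns anticipate Corollary 1.

**Table 1.** Orders of magnitude for fixed $\alpha$ and $\gamma$, with $z=d/n$. The rates are worst-case $L_1$-errors of ERM.

| Loss | $\alpha$ | $\delta(\epsilon)$ | $\kappa(s)$ | Rate (F) | Rate (V) |
|---|---|---|---|---|---|
| Squared | $1$ | $\epsilon^2$ | $1$ | $z^{1/2}$ | $(z\ln\frac1z)^{1/2}$ |
| Logistic | $0$ | $\epsilon^2$ | $1$ | $z^{1/2}$ | $(z\ln\frac1z)^{1/2}$ |
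| Exponential | $-\frac12$ | $\epsilon^2$ | $s^{-1/2}$ | $z^{1/4}$ | $z^{1/4}$ |
| Steep | $(-1,0)$ | $\epsilon^2$ | $s^{\alpha}$ | $z^{(1+\alpha)/2}$ | $z^{(1+\alpha)/2}$ |
| Flat | $(1,\infty)$ | $\epsilon^{1+\alpha}$ | $1$ | $z^{1/(1+\alpha)}$ | $(z\ln\frac1z)^{1/(1+\alpha)}$ |

**Example: Logistic Loss.** Here $\kappa\equiv1$ and $\tau\le2s_0$, so $B\le3s$ in case (F). Yet no distribution-free excess risk bound exists, even for two hypotheses. Let $\eta\equiv\frac12$, and let a second hypothesis differ from $\eta$ only by predicting $0$ at one point of mass $1/n$. With probability at least $1/(2e)$ this point is observed exactly once and has label $0$. ERM then has infinite excess risk. So $B$ is not an excess risk bound, and our result cannot be obtained by inserting one into (1).

**Example: Exponential Loss.** Here $l(1,q)=\sqrt{(1-q)/q}$. The supremum in (6) is attained up to a constant at the left endpoint, so $\tau$ is of order $(n\gamma)^{-1/2}$. In both cases $B$ is of order $\sqrt{(d+1/\gamma)/n}$.

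## 6 Convergence of the Estimator

We first prove the upper bound, then the lower bound, and then derive the rates.

### 6.1 An Upper Bound for the Empirical Risk Minimizer

We need two probabilistic lemmas. The first turns exponential moments into a uniform bound.

**Lemma 5.** Let $\mathcal W$ be a class of functions with values in $[-\infty,\infty)$, and let $R\ge e$ and $u\ge1$. Assume one of the following.

1. $|\mathcal W|\le2^d$.
2. $\mathcal W$ has pseudo-dimension at most $d$, and there is a function $F\le1$ with $PF^2\le Rd/n$ such that $W\le\ln R$ and $\min\{|W|,1\}\le F$ for all $W\in\mathcal W$.

Then with probability at least $1-2e^{-u}$, all $W\in\mathcal W$ satisfy
$$P_nW\le P(e^W-1)+C\,\frac{d\ln R+u}n.$$

The first case is Chernoff's bound together with a union bound. The second is proved in Appendix A. The next lemma gives the cost of moving $\eta$ away from the boundary.

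**Lemma 6.** Define $\tilde\eta(x)$ as in Lemma 3 with $h=\sqrt s$. With probability at least $1-3\gamma/4$,
$$R_n(\eta)-R_n(\tilde\eta)\le C\,(s\kappa(s)+\tau).$$

*Proof.* With probability at least $1-\gamma/2$, no observed label has conditional probability below $\gamma/(2n)$. On this event an observation with $\eta<\tilde\eta$ satisfies $l(Y,\eta)-l(Y,\tilde\eta)\le\xi_1+\xi_2$, where
$$\xi_1=Y\,\big(l(1,\eta)-l(1,s_0)\big)\,\mathbb 1\{\gamma/(2n)\le\eta<s_0\},$$
$$\xi_2=Y\,\big(l(1,\max\{\eta,s_0\})-l(1,s)\big)\,\mathbb 1\{\eta<s\}.$$
By (6), $\mathbb E\exp(s_0\xi_1/\tau_1)\le1+es_0$. By (8), the variable $s_0\xi_2/(s\kappa(s))$ lies in $[0,1]$ and has mean at most $s_0$, so its exponential moment obeys the same bound.

Since $ns_0=\Gamma$, Chernoff's bound gives $P_n\xi_1\le7\tau_1$ and $P_n\xi_2\le7s\kappa(s)$, each with failure probability at most $e^{-4\Gamma}$. Observations with $\eta>\tilde\eta$ are treated by reflection. Finally, $4e^{-4\Gamma}\le\gamma/4$. ∎

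**Theorem 1.** Let $l$ be strictly proper and let $\mathcal Q$ satisfy (F) or (V). With probability at least $1-\gamma$, all $q\in\mathcal Q$ satisfy
$$\mathbb E_X\,M(\eta(X),q(X))\le20\,\big(R_n(q)-R_n(\eta)\big)+CB.\tag{9}$$
Under Assumption A we have on the same event, for all $\epsilon\in(0,\frac12]$,
$$P\big(|\eta(X)-\hat\eta_n(X)|\ge\epsilon\big)\le C\,\frac B{\delta(\epsilon)}.\tag{10}$$

*Proof.* We split the excess loss into layers according to the distance from $\eta(x)$, and treat each layer with its own value of $\lambda$.

*The layers.* Let $r_0=h=\sqrt s$ and $\beta=(d+\Gamma)/d$. In case (F) let $K=1$. In case (V) let $r_k=h\exp((2^k-1)\beta)$ for $k<K$, where $K$ is the first index at which this expression exceeds $1$. In both cases put $r_K=\pi/2$. For $q\in\mathcal Q$ define, point-wise in $x$,
$$Z_0=l(y,q_{r_0})-l(y,\tilde\eta),\qquad Z_k=l(y,q_{r_k})-l(y,q_{r_{k-1}})\quad(1\le k\le K),$$
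with $Z_k=0$ if $q_{r_k}=q_{r_{k-1}}$. For $k\ge1$ let $D_k=\mathbb E[Z_k\mid X]$, which is non-negative by (2). Then
$$\sum_{k=0}^KP_nZ_k=R_n(q)-R_n(\tilde\eta),\qquad \Delta L(\eta,q)=\Delta L(\eta,q_h)+\sum_{k=1}^KD_k.$$
Put $\lambda_0=1/(180\kappa(s))$, and $\lambda_k=1/(180\kappa(r_{k-1}^2))$ for $k\ge1$.

*One layer.* We apply Lemma 5 to the class $\{-\lambda_kZ_k:q\in\mathcal Q\}$ with $\ln R=8\cdot2^k\beta$ and $u=4\cdot2^k(d+\Gamma)$. In case (F) its first condition holds.

In case (V) we check the second. For fixed $(x,y)$ the function $Z_k$ is monotone in $q(x)$, so the pseudo-dimension is at most $d$. We have $r_k\le2h\exp(2^k\beta)$. So Lemmas 2 and 3 give $-\lambda_kZ_k\le2+2^k\beta\le\ln R$. Lemma 4 gives an envelope with
$$PF^2\le8r_k^2\le32\beta\exp(2^{k+1}\beta)\,\frac dn\le\frac{Rd}n.$$

The failure probabilities sum to at most $\gamma/4$. Outside these events, for all $k$ and $q$,
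$$P(1-e^{-\lambda_kZ_k})\le\lambda_kP_nZ_k+C2^ks.$$
For $k\ge1$ we use Lemma 2, its reflection and $1/\lambda_k\ge\kappa(1)$ to obtain
$$\mathbb E_X\min\{D_k,\kappa(1)|\eta-q|\}\le20P_nZ_k+C2^ks\,\kappa(r_{k-1}^2).$$
For $k=0$, Lemma 3 gives $P_nZ_0\ge-Cs\kappa(s)$, and hence
$$\mathbb E_X\min\{\Delta L(\eta,q_h),\kappa(1)|\eta-q|\}\le20P_nZ_0+Cs\kappa(s).$$

*Summation.* Truncation at a fixed level is subadditive, so the left-hand sides add up to at least $\mathbb E_XM(\eta,q)$. The error terms for $k=0,1$ are at most $Cs\kappa(s)$. For $2\le k\le K$ we have $\ln(r_{k-1}^2/r_{k-2}^2)=2^{k-1}\beta$. Since $s=\beta d/n$ and $\kappa$ is non-increasing,
$$2^ks\,\kappa(r_{k-1}^2)\le\frac{2d}n\int_{r_{k-2}^2}^{r_{k-1}^2}\frac{\kappa(v)}v\,dv.$$
Summing over $k$ and applying Lemma 6 proves (9). Under Assumption A we get $\mathbb E_XM(\eta,\hat\eta_n)\le CB$, and (10) follows from Lemma 1. ∎

### 6.2 Misspecification

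Inequality (9) does not require $\eta\in\mathcal Q$. Suppose that $\hat\eta_n$ minimizes $R_n$ up to an error $\zeta$, and fix any $q^*\in\mathcal Q$. Then (10) holds with $B$ replaced by $B+\zeta+(R_n(q^*)-R_n(\eta))_+$. The difference $R_n(q^*)-R_n(\eta)$ is an i.i.d. average for a single function, and its mean is the approximation error $\mathbb E_X\Delta L(\eta,q^*)$.

### 6.3 A Matching Lower Bound

We call the total loss of $\eta$ on a sample, minus that of a hypothesis, the *gain* of this hypothesis. The following lemma, proved in Appendix B, shows that a gain of order $\kappa$ is available at a single point.

**Lemma 7.** There is a universal $c_1\in(0,1/e]$ with the following property. For every real $N\ge32$ there are $p,q\in(0,1)$ such that, for every integer $k\in[N/4,2N]$ and i.i.d. labels $Y_i\sim p$, with probability at least $c_1$
$$\sum_{i=1}^k\big(l(Y_i,p)-l(Y_i,q)\big)\ge c_1\kappa(1/N).$$

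We now realize each term of $B$ as a gain.

**Lemma 8.** In each of the cases (F) and (V) there are a number $b\ge c\max\{B,\kappa(1/n)/n\}$, a distribution on a finite set and a finite class $\mathcal G\ni\eta$ of the prescribed size with the following property. For every sample size $n'\in[n/2,n]$, with probability at least $c\gamma$ some $g\in\mathcal G$ has gain at least $nb$.

*Proof.* We give three constructions.

*Trees.* The points are the nodes of $d$ complete binary trees with depths $0,\dots,J$. A node of depth $j$ has mass $4^{-j}/(Sd)$, where $S=\sum_{i=0}^J2^{-i}<2$. Let $N_j$ be $n$ times this mass. We require $n4^{-J}/(2d)\ge32$, so that all $N_j\ge32$. Let $(p_j,q_j)$ be the pair from Lemma 7 for $N_j$, and set $\eta=p_j$ at depth $j$.

A hypothesis consists of one string of $J+1$ bits per tree. Starting from the root, the bit for depth $j$ decides whether to predict $q_j$ instead of $p_j$ at the current node. For $j<J$ it also decides which child is visited next. At all other nodes the hypothesis equals $\eta$. A deviation at a node determines the predictions at all nodes of equal or smaller depth in that tree. So no two nodes of one tree are shattered, and the pseudo-dimension is at most $d$. For $J=0$ the class has $2^d$ elements.

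Call a node of depth $j$ *successful* if deviating there gains at least $c_1\kappa(1/N_j)$. By Chebyshev's inequality, the number of observations at a fixed node lies in $[N_j/4,2N_j]$ with probability at least $\frac12$. So the node is successful with probability at least $c_1/2$.

Consider the hypothesis that deviates exactly at the successful nodes it visits. The node visited at depth $j$ is determined by the observations at smaller depths. Given those, the nodes of depth $j$ are exchangeable. Thus the visited node is also successful with probability at least $c_1/2$. With $G=c_1d\sum_j\kappa(1/N_j)$, the gain therefore dominates a variable in $[0,G]$ with mean at least $c_1G/2$. It is at least $c_1G/4$ with probability at least $c_1/4$.

Taking $J=0$ yields $b=c\frac dn\kappa(d/n)$, and with a single tree it yields $b=c\,\kappa(1/n)/n$. In case (V) we may also take the largest admissible $J$. Then $2\cdot4^Jd/n>1/128$, and monotonicity of $\kappa$ yields
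$$b=c\,\frac dn\int_{2d/n}^1\frac{\kappa(v)}v\,dv.$$

*Repeated fluctuations.* Let $D=\max\{1,\lfloor\Gamma/\ln(1/c_1)\rfloor\}$, so that $c\Gamma\le D\le\Gamma$. Use a single point and the two hypotheses from Lemma 7 for $N=n/D$. Split the sample into $D$ nearly equal blocks. With probability at least $c_1^D\ge c_1\gamma$, every block gains at least $c_1\kappa(D/n)\ge c_1\kappa(s_0)$. This yields $b=c\,s_0\kappa(s_0)$.

*Rare labels.* We show that $b=c\tau$ is possible. By the previous construction we may assume $\tau\ge128s_0\kappa(s_0)$, and by reflection $\tau_1\ge\tau/2$. Choose $t\in[\gamma/(2n),s_0]$ with
$$l(1,t)-l(1,s_0)\ge\frac{x\tau}{4s_0},\qquad\text{where }x=\ln\frac{es_0}t.$$
Use a single point with $\eta=t$ and the alternative prediction $s_0$. Suppose there are at least $k=\lceil\Gamma/(8x)\rceil$ positive labels. By (5), the gain is then at least $n\tau/32-2ns_0\kappa(s_0)\ge n\tau/64$.

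If $k=1$, this has probability at least $1-e^{-\gamma/4}\ge\gamma/8$. If $k\ge2$, then $k\le kx\le\Gamma/4$, so the sample contains $k$ disjoint blocks of size at least $1/s_0$. Each block contains a positive label with probability at least $1-e^{-t/s_0}\ge e^{-x}$. So the probability is at least $e^{-kx}\ge\gamma/e$.

Finally, monotonicity of $\kappa$ gives
$$s\kappa(s)\le\frac dn\kappa(d/n)+s_0\kappa(s_0),\qquad\int_s^1\frac{\kappa(v)}v\,dv\le\kappa(d/n)+\int_{2d/n}^1\frac{\kappa(v)}v\,dv.$$
Hence the admissible construction with the largest $b$ has the required property. ∎

It remains to spend the gain on an error where the loss is flat.

**Theorem 2.** Let $l$ be strictly proper and let $\epsilon\in(0,\frac12]$. In each of the cases (F) and (V) there are a distribution on a finite set and a class $\mathcal Q\ni\eta$ of the prescribed size such that, with probability at least $c\gamma$, every empirical risk minimizer satisfies
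$$P\big(|\eta(X)-\hat\eta_n(X)|\ge\epsilon\big)\ge c\min\Big\{1,\frac B{\delta(\epsilon)}\Big\}.$$

*Proof.* Take $b$, $\mathcal G$ and the distribution from Lemma 8. Choose $p,q$ with $|p-q|\ge\epsilon$ and $\Delta L(p,q)\le2\delta(\epsilon)$. We treat $q>p$; the other case follows by reflection.

Add a point $x_*$ with $\eta(x_*)=p$ and mass $m=a\min\{1,b/\delta(\epsilon)\}$, and rescale the other masses. Here $a\le\frac14$ is a small universal constant. Let $\mathcal Q$ consist of $\eta$ and of all $g\in\mathcal G\setminus\{\eta\}$, extended by $g(x_*)=q$. The cardinality is unchanged. Only $\eta$ takes the value $p$ at $x_*$, so a shattered set containing $x_*$ is a singleton. The pseudo-dimension therefore remains at most $d$.

With probability at least $\frac12$, the number $N$ of observations at $x_*$ is at most $2nm\le n/2$. Condition on such an $N$, and note that $N\Delta L(p,q)\le4anb$. Let $T$ be the extra loss caused by predicting $q$ at $x_*$. We claim that $T<nb$ with probability at least $c$. This is trivial for $N=0$. Otherwise $T=N\int_p^q(t-\hat p)\,d\Lambda(t)$, where $\hat p$ is the frequency of positive labels at $x_*$.

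Suppose first that $Np\ge a$. A binomial variable with mean larger than $1$ is at least its mean with probability at least $\frac14$ (Greenberg and Mohri, 2014). If $Np\le1$, one positive label suffices for $\hat p\ge p$. So $\hat p\ge p$ has probability at least $\min\{\frac14,1-e^{-a}\}$, and on this event $T\le4anb$.

Suppose next that $Np<a$. Then $\hat p=0$ with probability at least $1-a$. Put $v=\max\{2p,1/n\}$, so that $v\le\frac12$ and $Nv\le2a$. Since $t\le2(t-p)$ for $t\ge v$, inequality (5) gives on this event
$$T\le2N\Delta L(p,q)+N\int_0^vt\,d\Lambda(t)\le8anb+4a\,\kappa(1/n).$$
As $\kappa(1/n)\le Cnb$, the claim follows for small enough $a$.

The remaining $n-N$ observations are independent of the labels at $x_*$, and Lemma 8 applies to them. So with probability at least $c\gamma$, some hypothesis has strictly smaller empirical risk than $\eta$. Every minimizer then predicts $q$ at $x_*$, which is an error of at least $\epsilon$ on a set of mass $m$. ∎

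### 6.4 Rate of Convergence

Let $\delta^{-1}(B)=\sup\{\epsilon\in(0,\frac12]:\delta(\epsilon)\le B\}$, which is positive by Lemma 1. Norms are taken with respect to the distribution of $X$.

**Corollary 1.** Under Assumption A and (F) or (V), with probability at least $1-\gamma$,
$$\|\eta-\hat\eta_n\|_1\le\|\eta-\hat\eta_n\|_2\le C\,\delta^{-1}(B).$$
In both cases there is a well-specified problem on which, with probability at least $c\gamma$, every empirical risk minimizer has $\|\eta-\hat\eta_n\|_1\ge c\,\delta^{-1}(B)$.

*Proof.* The upper bound is trivial if $\delta^{-1}(B)=\frac12$. Otherwise (9) and Lemma 1 give $\|\eta-\hat\eta_n\|_2^2\le\epsilon^2(1+CB/\delta(\epsilon))$, and we let $\epsilon$ decrease to $\delta^{-1}(B)$. For the lower bound apply Theorem 2 with $\epsilon=\delta^{-1}(B)/2$. ∎

This proves the rates in Table 1. It also gives the dependence on the confidence level. In case (F), for example, the error is of order $((d+\ln(1/\gamma))/n)^{1/2}$ for the logistic loss and $\min\{1,((d+1/\gamma)/n)^{1/4}\}$ for the exponential loss. Both losses are strongly proper, so their functions $\delta$ have the same order.

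### 6.5 Between the Squared and the Logistic Loss

We finally determine which losses give the parametric rate.

**Theorem 3.** For a strictly proper loss the following statements are equivalent.

1. For every $\gamma\in(0,1)$ there is an $A_\gamma$ such that, for all $n$ and all well-specified problems with two hypotheses, ERM satisfies $\|\eta-\hat\eta_n\|_1\le A_\gamma/\sqrt n$ with probability at least $1-\gamma$.
2. The loss has a weight $w$, and there are $a,a'>0$ such that $a\le w(t)\le a'/(t(1-t))$ for almost all $t$.
3. There is an $A$ such that, for all $n$, all $\gamma\in(0,1)$ and all well-specified problems with a finite class, ERM satisfies $\|\eta-\hat\eta_n\|_2\le A\sqrt{\ln(e|\mathcal Q|/\gamma)/n}$ with probability at least $1-\gamma$.

*Proof.* Under statement 2 we have $\kappa\le a'$, $\tau\le2a's_0$ and $\delta(\epsilon)\ge a\epsilon^2/2$. Corollary 1 then gives statement 3, since the case $s>1/100$ is trivial. Clearly statement 3 implies statement 1.

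Assume statement 1. Apply the lower bound of Corollary 1 in case (F) with $d=1$ and $\gamma=\frac12$, so that $s=s_n=(2+\ln2)/n$. Compare it with statement 1 at a failure probability below $c/2$. We obtain a constant $A$ such that, for all large $n$,
$$\delta^{-1}(s_n\kappa(s_n))<\epsilon_n:=A\sqrt{s_n}.$$
Hence $\delta(\epsilon_n)>s_n\kappa(s_n)$. By Lemma 1, $\kappa(s_n)\le a':=32A^2\kappa(1)$. Letting $n\to\infty$ shows that $\nu[p,q]\le a'(q-p)$ for every interval. So $\Lambda$ is locally Lipschitz on $(0,1)$, and $t(1-t)w(t)\le a'$ almost everywhere. Moreover,
$$\epsilon_n\big(\Lambda(t+\epsilon_n)-\Lambda(t)\big)\ge\Delta L(t,t+\epsilon_n)\ge\delta(\epsilon_n)\ge\kappa(1)\,\epsilon_n^2/A^2.$$
Thus $w(t)\ge\kappa(1)/A^2$ wherever $\Lambda$ is differentiable. ∎

## 7 Discussion and Conclusion

We asked how accurately ERM estimates class probabilities with a given strictly proper loss. Theorems 1 and 2 show that the worst case is governed by three quantities: the flatness $\delta$, the curvature $\kappa$ at the resolution of the sample, and the rare-label term $\tau$. Passing from cardinality to pseudo-dimension costs exactly the integral in (7). This is a logarithmic factor in $B$ for the squared and the logistic loss, and only a constant factor for the steep losses of Table 1.

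Theorem 3 gives a criterion for choosing a loss. Its lower bound on $w$ is strong properness, and its upper bound is the curvature condition for mixability. The squared and the logistic loss are the two extreme cases.

Our results have three limitations. The lower bounds are worst-case statements in which the problem may depend on $n$, so a particular class or distribution can behave better. The confidence levels in the two theorems agree only up to a universal factor, and we have not optimized any constant. Finally, we claim sharpness only for binary labels and well-specified models. Matching bounds for several classes, or under misspecification, are not addressed here.

## A Proof of the Uniform Bound

We prove the second case of Lemma 5, using two standard results. Let $\mathcal U$ be a class of pseudo-dimension at most $d$ with envelope $F'\le1$, and suppose $\sup_{\mathcal U}PU^2\le\sigma^2\le PF'^2$. Put $S=\sup_{\mathcal U}|P_nU-PU|$.

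First, Corollary 5.1 of Chernozhukov et al. (2014), combined with the covering bound of van der Vaart and Wellner (1996, Theorem 2.6.7), gives
$$\mathbb ES\le C(\sigma\sqrt\chi+\chi),\qquad\chi=\frac dn\ln\frac{e\|F'\|_{L_2(P)}}\sigma.$$
Second, by Talagrand's inequality (Bousquet, 2002), $S\le2\mathbb ES+C(\sigma\sqrt{v/n}+v/n)$ with probability at least $1-e^{-v}$.

*Proof of Lemma 5.* For $W\in\mathcal W$ let $U$ be $W/3$ clipped to $[-1,1]$, and let $V=\lfloor(W/3)_+\rfloor$. Both resulting classes have pseudo-dimension at most $d$. Checking the ranges $W\le-3$, $|W|<3$ and $W\ge3$ separately gives
$$\frac W3\le U+V,\qquad U+\frac{U^2}4+2(e^V-1)\le\frac{e^W-1}3.$$
Let $z=(d\ln R+u)/n$. It suffices to show that each of the following holds uniformly with probability at least $1-e^{-u}$:
$$P_nU\le PU+\tfrac14PU^2+Cz,\qquad P_nV\le2P(e^V-1)+Cz.\tag{11}$$

*The bounded part.* For $j\ge1$ apply the two results above to $\{U:PU^2\le2^jz\}$, with $\sigma^2=\min\{1,2^jz\}$, $F'=\max\{F,\sigma\}$ and $v=u+j$. Here $PF'^2/\sigma^2\le1+R$. With probability at least $1-e^{-u}$, for all $j$ the supremum is at most
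$$C\big(2^{j/2}\sqrt{1+j}+1+j\big)z\le2^jz/8+Cz.$$
Given $U$, the smallest admissible $j$ satisfies $2^jz\le2PU^2+2z$. This proves the first inequality in (11).

*The integer part.* The same argument would lose a factor $\ln R$ here. We use a large ghost sample instead, as in Devroye (1982) and Catoni (2007). Let $N=\lceil2R\rceil$, and draw an $n\times N$ array $(\omega_{ij})$ i.i.d. from $P$. In each row select a uniformly random entry $\omega_{iJ_i}$. The selected entries form our sample, and the others are independent of it.

For a fixed array and a fixed $V$, the inequality $1+x\le e^x$ gives
$$\mathbb E_J\exp\Big(\sum_iV(\omega_{iJ_i})-\frac1N\sum_{i,j}\big(e^{V(\omega_{ij})}-1\big)\Big)\le1.$$
So the expected supremum over $V$ of this exponential is at most $\mathbb E\,\Pi$, where $\Pi$ is the number of distinct restrictions of the class to the array.

Since $V$ is an integer with $e^V\le R$, we have $(e^V-1)/N\le V/2$. We use this on the selected entries, and we apply Jensen's inequality to the others. This gives
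$$\mathbb E\sup_V\exp\Big(\frac n2P_nV-nP(e^V-1)\Big)\le\mathbb E\,\Pi.$$

Every $V$ is at most $R$ and vanishes outside $\{F=1\}$, a set of probability at most $Rd/n$. Let $T$ be the number of array entries in this set. A restriction is determined by which of at most $RT$ pairs $(\omega_{ij},k)$, with $k$ a positive integer, satisfy $V(\omega_{ij})\ge k$. By Sauer's lemma, $\Pi\le x^{-d}e^{xRT}$ for every $x\in(0,1]$. With $x=1/(NR^2)$ we obtain
$$\mathbb E\,\Pi\le x^{-d}\exp\big(2xR\cdot NRd\big)=(e^2NR^2)^d\le R^{Cd}.$$
Markov's inequality now proves the second inequality in (11). ∎

## B Proof of the Single Point Bound

*Proof of Lemma 7.* Let $h=N^{-1/2}$ and $\sigma(t)=\sqrt{t(1-t)}$. Choose an interval $I$ of $\rho$-length at least $h$ with $\nu(I)\ge\kappa(h^2)|I|/2$. After subdividing, we may assume that its $\rho$-length lies in $[h,2h]$. By (4),
$$\int_I\sigma\min\{h,\sigma\}\,d\Lambda=\int_I\frac{h\sigma^2}{\max\{h,\sigma\}}\,d\Lambda\ge\frac{4h^2}{\pi^2}\,\frac{\nu(I)}{|I|}\ge c\,h^2\kappa(h^2).$$
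After a reflection if necessary, some interval $[q,p]\subset I\cap(0,\frac12]$ carries a third of this integral.

Let $\hat p$ be the mean of the $k$ labels, and consider the event
$$E=\big\{\sqrt{\hat p}\le(\sqrt p-3h)_+\big\}.$$
For $t\in[q,p]$ we have $\sqrt t\ge\sqrt p-2h$ by (3). On $E$ it follows that
$$t-\hat p\ge\sqrt t\,\min\{h,\sqrt t\}\ge\sigma(t)\min\{h,\sigma(t)\}.$$
By (2), the gain on $E$ is therefore
$$k\int_q^p(t-\hat p)\,d\Lambda(t)\ge c\,kh^2\kappa(h^2)\ge c\,\kappa(1/N).$$

It remains to bound the probability of $E$. Let $C_0\ge9$ be a large universal constant. If $Np\ge C_0$, then $E$ contains $\{\hat p\le p-6h\sqrt p\}$. This is a deviation of at most $12$ standard deviations, because $k\le2N$ and $p\le\frac12$. By the Berry–Esseen theorem its probability is at least $\Phi(-12)-C/\sqrt{C_0}$, where $\Phi$ is the standard normal distribution function. We fix $C_0$ so that this is positive. If $Np<C_0$, then $E$ contains $\{\hat p=0\}$, which has probability $(1-p)^k\ge4^{-2C_0}$. ∎
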